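\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\leashed}{\textsc{Leashed}}

\title{Unconstrained Online Learning Pays Its Horizon Penalty\\ in $\log\log T$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without knowing the Lipschitz constant $G$ or the comparator $u$, Cutkosky's \leashed\ algorithm has regret $\tilde O(\|u\|\sqrt{V_T}+G\|u\|^3+G\sqrt T)$, where $V_T$ is the sum of the squared gradient norms. We give one scale-free algorithm whose regret, for every $m\ge0$ at once, is
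$\tilde O(\|u\|\sqrt{V_T}+G\|u\|^3+G+GN^{1/(2\cdot 3^m)})$
outside of $m$ rounds. Here $N\le T$, and $N=0$ unless a single gradient rivals the sum of all the earlier ones. The case $m=0$ implies the bound of \leashed\ on every sequence and is polynomially smaller on many. In the worst case, discarding one round turns $G\sqrt T$ into $GT^{1/6}$, and discarding $\log_3\log T+O(1)$ rounds leaves a purely second-order bound. We prove matching lower bounds for every $m$ and every exponent in place of $3$, and we show that the dependence on $N$ is optimal.
\end{abstract}

\section{Online Learning Without Prior Bounds}

In online convex optimization, a learner picks a point $w_t$ in a real Hilbert space $W$ in each round $t=1,\dots,T$. It then suffers a convex loss $\ell_t(w_t)$ and sees a subgradient $g_t\in\partial\ell_t(w_t)$. Convexity gives $\ell_t(w_t)-\ell_t(u)\le\langle g_t,w_t-u\rangle$ for every comparator $u$, so we work with the linearized regret
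\[
R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .
\]
We write
\[
g_{1:t}=\sum_{s\le t}g_s,\qquad S_t=\sum_{s\le t}\|g_s\|,\qquad V_t=\sum_{s\le t}\|g_s\|^2,\qquad G_t=\max_{s\le t}\|g_s\|.
\]
All four are zero at $t=0$, and $G=G_T$. The notation $\tilde O$ hides logarithmic factors.

A learner who is told $G$ can achieve regret $\tilde O(\epsilon G+\|u\|\sqrt{V_T})$ for any chosen $\epsilon>0$ \cite{CO18,JC22}. A learner who is told nothing must pay additional penalties \cite{CB16,CB17}. We ask which sequences cause these penalties, and over how many rounds an adversary can spread them. For the second question we use the regret with $m$ rounds discarded,
\[
R_T^{(m)}(u)=\min_{E\subseteq\{1,\dots,T\},\ |E|\le m}\ \sum_{t\notin E}\langle g_t,w_t-u\rangle ,
\]
so that $R_T^{(0)}=R_T$. The set $E$ is chosen in hindsight. The quantities $G$ and $V_T$ always refer to the whole sequence.

\subsection{Earlier Upper and Lower Bounds}

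Our starting point is the main theorem of Cutkosky \cite{C19}. For parameters $k,p>0$, and up to terms set by its initialization, \leashed\ guarantees
\begin{equation}\label{eq:leashed}
R_T(u)\le\tilde O\big(\|u\|\sqrt{V_T}\big)+\|u\|\min\Big\{G\big(\|u\|/k\big)^{1/p},\,S_T\Big\}+Gk\max_{t\le T}\big(S_t/G_t\big)^p .
\end{equation}
The middle term appears in \cite{C19} as a minimum over weighted geometric means of its two arguments, which has the same value. We call the last term the \emph{horizon penalty}. For $p=1/2$ and $k=1$, the last two terms are at most $G\|u\|^3$ and $G\sqrt T$. Cutkosky asked for a frontier of lower bounds, and for a horizon penalty that depends on $V_T$ rather than on $S_T$.

Mhammedi and Koolen \cite{MK20} and Jacobsen and Cutkosky \cite{JC22} gave scale-free algorithms with better logarithms and the same two penalties. Mhammedi and Koolen also proved that the cube is necessary for regret growing as $\sqrt T$, and that the horizon penalty cannot be replaced by $\sqrt{V_T}$. Cutkosky and Mhammedi \cite{CM24} avoided these lower bounds by giving up linearity in $G$. They obtain
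\begin{equation}\label{eq:cm}
R_T(u)\le\tilde O\big(\epsilon G+\epsilon^2\gamma+\|u\|\sqrt{V_T}+\gamma\|u\|^2+G^2/\gamma\big)
\end{equation}
for a chosen $\gamma>0$, as well as versions with other exponents. This bound is incomparable to \eqref{eq:leashed}. Zhao, Jacobsen, Cesa-Bianchi and Zhao \cite{ZJCZ26} extended it to gradient variation. Grand-Cl\'ement, Kwon and Orabona \cite{GKO26} gave a conic algorithm whose correction term depends on the increases of $G_t$.

Regret on a subset of the rounds was studied by van Erven, Sachs, Koolen and Kot\l owski \cite{ESKK21}, with a different goal. Their domain is bounded, the subset is chosen against the learner, and their bound involves only the retained gradients. We know of no earlier analysis of how the horizon penalty is distributed over rounds.

\section{Summary of Results and Methods}

Fix $k,p>0$ and put $\nu=1+1/p$. For any chosen $\epsilon>0$, our algorithm guarantees, simultaneously for all $T$, $u$ and $m\ge0$,
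\begin{equation}\label{eq:ours}
R_T^{(m)}(u)\le\tilde O\big(\|u\|\sqrt{V_T}\big)+O\Big(\epsilon G+\|u\|\min\Big\{G\big(\|u\|/k\big)^{1/p},\,\|g_{1:T}\|\Big\}\Big)+2GkN^{p/\nu^m}.
\end{equation}
Here
\begin{equation}\label{eq:N}
N=\max_{t\in\Rev}N_t,\qquad N_t=\frac{\min\{\|g_t\|,\ \|g_{1:t-1}\|\}}{G_{t-1}},
\end{equation}
where $\Rev$ is a set of rounds that we call \emph{reversals}, and $N=0$ if there are none. In a reversal, the gradient more than doubles the largest norm seen so far, points against $g_{1:t-1}$, and is at least as long as $g_{1:t-1}$ up to a logarithmic factor. The bound \eqref{eq:ours} strengthens \eqref{eq:leashed} in two ways.

\paragraph{Ordinary regret.}
We have $\|g_{1:T}\|\le S_T$ and $N\le\max_tS_t/G_t$. Hence the case $m=0$, $\epsilon=k$ implies \eqref{eq:leashed} on every sequence, up to constants and the hidden logarithms. The gap can be polynomial. Take $T-1$ gradients $\pm1$ whose sum is at most $16\sqrt{T-1}$ in absolute value, followed by one gradient of size $\sqrt T$. Let $p=1/2$, $k=\gamma=1$ and $|u|\le1$. Then \eqref{eq:leashed} and \eqref{eq:cm} are both linear in $T$, whereas $N=0$ and \eqref{eq:ours} is $\tilde O(\sqrt T)$.

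\paragraph{Worst-case sequences.}
Even when the horizon penalty must be paid, it falls on very few rounds. Consider the second-order benchmark
\[
\B_T(u)=(k+\|u\|)\sqrt{V_T\ln(e+\|u\|/k)}+G\|u\|^{\nu}/k^{1/p}.
\]
For $p=1/2$ this is the kind of bound that \cite{C19} asked for and that \cite{MK20} ruled out. We show that the best possible guarantee of the form $R_T^{(m)}(u)\le O(\B_T(u))+Gkx$ has
\[
1+x=\Theta\big(T^{p/\nu^m}\big),
\]
with constants independent of $m$ and $T$. For the cubic penalty, the exponents of $T$ are $1/2,\ 1/6,\ 1/18,\dots$ The benchmark itself becomes achievable at $m=\log_\nu\ln T\pm O(1)$.

\subsection{Plan of the Proof}
\begin{enumerate}
\item \leashed\ uses $G_{t-1}$ as a hint for $\|g_t\|$ and pays whenever the hint is too small. We show that a polynomial regularizer supports a much larger hint, which grows like $G_{t-1}(\|w_t\|/k)^{1/p}$. Reversals are the rounds that exceed this hint in the harmful direction (Section~\ref{sec:step1}).
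\item An expensive reversal needs a large $\|w_t\|$, so it raises the scale $G_t$ by a large factor. An earlier reversal of the same cost must then have occurred at a polynomially larger radius. Iterating this gives the exponent $p/\nu^m$ (Section~\ref{sec:step2}).
\item The same recursion yields an adversary that forces $m+1$ expensive rounds on any deterministic algorithm (Section~\ref{sec:step3}).
\end{enumerate}

\section{Step 1: Hints That Grow With the Iterate}\label{sec:step1}

The algorithm is follow-the-regularized-leader. Besides $k$ and $p$, it uses a non-increasing sequence $\alpha_0,\alpha_1,\ldots>0$ and a non-decreasing sequence of weights $\gamma_0,\gamma_1,\ldots\ge0$. The weight $\gamma_t$ may depend on $g_1,\dots,g_t$. Our main choice is $\gamma_t=G_t$, for which the iterates do not change when all gradients are multiplied by a positive constant. Let $\bar p=\max(1,p)$, and for $r\ge0$ define
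\begin{align}
L_t(r)&=1+\ln(1+r/\alpha_t),\nonumber\\
\phi_t(r)&=16\sqrt{V_tL_t(r)}+16G_tL_t(r)+8\bar p\,\gamma_t(r/k)^{1/p},\qquad \Psi_t(r)=\int_0^r\phi_t(y)\,dy.\label{eq:phi}
\end{align}

\begin{algorithm}[h]
\caption{Regularized Leader With Growing Hints}\label{alg:main}
\begin{algorithmic}[1]
\Require $k,p>0$, sequences $(\alpha_t)$ and $(\gamma_t)$
\State $w_1\gets0$
\For{$t=1,2,\dots$}
\State Play $w_t$, observe $g_t$, and update $g_{1:t}$, $V_t$, $G_t$, $\gamma_t$
\If{$\|g_{1:t}\|\le\phi_t(0)$}
\State $w_{t+1}\gets0$
\Else
\State Find $r>0$ with $\phi_t(r)=\|g_{1:t}\|$ and set $w_{t+1}\gets-r\,g_{1:t}/\|g_{1:t}\|$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

In the second branch $G_t>0$, so $\phi_t$ is continuous, strictly increasing and unbounded. The root therefore exists and is unique.

The parts of this regularizer come from earlier work. The logarithmic terms are a variant of the regularizer of \cite{JC22}. Replacing the constraint of \cite{C19} by a polynomial regularizer is an idea of \cite{CM24}. The closest algorithm is that of \cite{ZJCZ26}, which adds a fixed quadratic to the regularizer of \cite{JC22} and does not clip the gradients it sums. What we add is the following round-by-round account. Define the hint
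\begin{equation}\label{eq:hint}
h_t=2G_{t-1}+\sqrt{\frac{V_{t-1}}{L_{t-1}(\|w_t\|)}}+\gamma_{t-1}\big(\|w_t\|/k\big)^{1/p},
\end{equation}
which appears only in the analysis. Round $t$ is a \emph{reversal} if $\langle g_t,w_t\rangle>h_t\|w_t\|$. Let $\Rev$ be the set of reversals among the first $T$ rounds.

\begin{theorem}\label{thm:hints}
Let $\mathcal E_T=2\sum_{t=1}^T\alpha_{t-1}\|g_t\|^2/\sqrt{V_t}$, with $0/0=0$. For every gradient sequence and every $u\in W$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t\notin\Rev}\langle g_t,w_t\rangle-\langle g_{1:T},u\rangle\le\mathcal E_T+\min\big\{\Psi_T(\|u\|),\ \|u\|\,\|g_{1:T}\|\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:hints}. There is no horizon penalty in this inequality, so it remains to bound the learner's loss on the reversals. At a reversal we have $\|g_t\|>h_t\ge2G_{t-1}$. These norms thus grow geometrically, and
\begin{equation}\label{eq:geom}
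\sum_{t\in\Rev}\|g_t\|\le2G.
\end{equation}

\section{Step 2: Few Reversals Can Be Expensive}\label{sec:step2}

Throughout this section $\gamma_t=G_t$. We first record what a reversal looks like. The conditions in \eqref{eq:necessary} involve the gradients but not the iterates.

\begin{lemma}\label{lem:reversal}
If $t$ is a reversal, then $G_{t-1}>0$ and
\begin{gather}
\|g_t\|>G_{t-1}\big(2+(\|w_t\|/k)^{1/p}\big),\qquad \|w_t\|\le kN_t^p,\label{eq:jump}\\
\langle g_t,g_{1:t-1}\rangle<0,\qquad 16\sqrt{V_{t-1}}<\|g_{1:t-1}\|\le16\bar p\,L_{t-1}(kN_t^p)\,\|g_t\|.\label{eq:necessary}
\end{gather}
\end{lemma}

\begin{proof}
Let $r=\|w_t\|$. The definition of a reversal forces $r>0$ and $\|g_t\|>h_t$. The first of these gives $G_{t-1}>0$, and the second gives the first inequality in \eqref{eq:jump}. Since $r>0$,
\[
\|g_{1:t-1}\|=\phi_{t-1}(r)>16\sqrt{V_{t-1}}+G_{t-1}(r/k)^{1/p}.
\]
So both $\|g_t\|$ and $\|g_{1:t-1}\|$ exceed $G_{t-1}(r/k)^{1/p}$, which shows $r\le kN_t^p$. The inner product is negative because $w_t$ is a negative multiple of $g_{1:t-1}$. Finally, comparing \eqref{eq:phi} with \eqref{eq:hint} term by term gives $\phi_{t-1}(r)\le16\bar p\,L_{t-1}(r)h_t$.
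\end{proof}

Call $\|g_t\|\,\|w_t\|$ the \emph{cost} of a reversal $t$. The next lemma shows how quickly the sorted costs decay.

\begin{lemma}\label{lem:sorted}
For all integers $m,l\ge0$, at most $m+l$ reversals have cost greater than $2^{-l}GkN^{p/\nu^m}$. Consequently, once the $m$ most costly reversals are removed, the others have total cost at most $2GkN^{p/\nu^m}$.
\end{lemma}

\begin{proof}
Let $x=N^{p/\nu^m}$. Suppose that reversals $t_0>t_1>\dots>t_{m+l}$, listed backward in time, all cost more than $2^{-l}Gkx$. Put
\[
y_i=\frac{2^{-l}Gx}{\|g_{t_i}\|}.
\]
The assumption on the costs and the second part of \eqref{eq:jump} give
\begin{equation}\label{eq:sandwich}
y_i<\|w_{t_i}\|/k\le N^p .
\end{equation}
Since $\|g_{t_{i+1}}\|\le G_{t_i-1}$, the first part of \eqref{eq:jump} gives
\[
y_{i+1}=y_i\,\frac{\|g_{t_i}\|}{\|g_{t_{i+1}}\|}\ge y_i\big(2+y_i^{1/p}\big)\ge\max\{2y_i,\ y_i^{\nu}\}.
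\]
We start from $y_0\ge2^{-l}x$. Doubling $l$ times yields $y_l\ge x$. Taking the $\nu$-th power $m$ times then yields $y_{l+m}\ge x^{\nu^m}=N^p$, which contradicts \eqref{eq:sandwich}.

Thus the $(m+l+1)$-th largest cost, if there is one, is at most $2^{-l}Gkx$. Summing over $l\ge0$ proves the second claim.
\end{proof}

\subsection{The Final Bound}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with $\gamma_t=G_t$. For every $T$, every gradient sequence and every integer $m\ge0$, there is a set $E$ of at most $m$ rounds such that for all $u\in W$,
\begin{align*}
\sum_{t\notin E}\langle g_t,w_t-u\rangle\le{}&\mathcal E_T+16\|u\|\sqrt{V_TL_T(\|u\|)}+18G\|u\|L_T(\|u\|)\\
&+\|u\|\min\Big\{8\bar p\,G\big(\|u\|/k\big)^{1/p},\ \|g_{1:T}\|\Big\}+2GkN^{p/\nu^m}.
\end{align*}
Here $N$ is defined by \eqref{eq:N} and satisfies $N\le\max_{t\le T}S_t/G_t\le T$.
\end{theorem}

\begin{proof}
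Let $E$ consist of the $m$ most costly reversals, or of all of them if there are fewer. Then
\[
\sum_{t\notin E}\langle g_t,w_t-u\rangle
=\Big(\sum_{t\notin\Rev}\langle g_t,w_t\rangle-\langle g_{1:T},u\rangle\Big)+\sum_{t\in\Rev\setminus E}\langle g_t,w_t\rangle+\sum_{t\in E}\langle g_t,u\rangle .
\]
We bound the first term by Theorem~\ref{thm:hints} together with $\Psi_T(r)\le r\phi_T(r)$. We bound the second by Lemma~\ref{lem:sorted}. By \eqref{eq:geom}, the third is at most $2G\|u\|\le2G\|u\|L_T(\|u\|)$. The bound on $N$ follows from $\|g_{1:t-1}\|\le S_{t-1}$.
\end{proof}

Two choices of $\alpha_t$ are useful. As with known $G$ \cite{ZCP22}, accepting a larger regret at the origin removes $T$ from the logarithm.

\begin{corollary}\label{cor:main}
Let $\gamma_t=G_t$.
\begin{enumerate}
\item With $\alpha_t=\epsilon/(t+1)^2$, the bound \eqref{eq:ours} holds.
\item With $\alpha_t=k$, there is a constant $C_p$ depending only on $p$ such that for all $T$, $m$ and $u$,
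\[
R_T^{(m)}(u)\le C_p\B_T(u)+2GkN^{p/\nu^m}.
\]
In particular, $R_T^{(m)}(u)\le(C_p+4)\B_T(u)$ whenever $\nu^m\ge p\log_2T$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\mathcal E_T\le2\epsilon G\sum_tt^{-2}\le4\epsilon G$, and we use $G\le\sqrt{V_T}$. In the second case, the inequality $\|g_t\|^2/\sqrt{V_t}\le2(\sqrt{V_t}-\sqrt{V_{t-1}})$ gives $\mathcal E_T\le4k\sqrt{V_T}$. With $y=\|u\|/k$ we have $L_T(\|u\|)\le2\ln(e+y)$. Moreover, $y\ln(e+y)$ is at most a constant depending on $p$ times $1+y^\nu$. Both claims now follow from $Gk\le k\sqrt{V_T}\le\B_T(u)$, since $N^{p/\nu^m}\le2$ when $\nu^m\ge p\log_2T$.
\end{proof}

Discarded rounds can be added back at their true price, which for convex losses may be far below the linearized one. For example, suppose the losses are non-negative and the learner's loss in a round is capped at a level $M$, which the algorithm need not know. For $T\ge3$, the second choice gives
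\[
\sum_{t=1}^T\min\{\ell_t(w_t),M\}-\sum_{t=1}^T\ell_t(u)\le O\big(\B_T(u)+M\ln\ln T\big).
\]

\section{Step 3: Matching Lower Bounds}\label{sec:step3}

The lower bounds of \cite{CB16,MK20} draw the learner away from the origin with small gradients and then send one large gradient in the opposite direction. Discarding a single round defeats this attack, so we nest $m+1$ copies of it. The scales must be matched carefully. Each large gradient must still be expensive at the final scale. Each stage must also force the learner to move, although the learner may discard its earlier losses and keep its earlier gains.

\begin{theorem}\label{thm:lower}
For every $p>0$ there is $c_p>0$ with the following property. Let $T\ge1$, $m\ge0$, $A\ge1$ and $x\ge0$. Suppose a deterministic algorithm on $W=\R$, which may know all of these numbers, satisfies
\begin{equation}\label{eq:assumed}
R_T^{(m)}(u)\le A\,\B_T(u)+Gkx
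\end{equation}
for all gradient sequences of length $T$ and all $u$. Then
\[
x\ge c_pA^{-2p}\,T^{p/\nu^m}-A.
\]
\end{theorem}

\begin{proof}
Dividing the iterates and comparators by $k$, we may take $k=1$. Set $B=648(2+p)2^\nu A^2$ and $Y=3(A+x)$, and define
\[
\rho_0=Y,\qquad n_i=(i+1)\big\lceil B\rho_i^{1/p}\big\rceil,\qquad\rho_{i+1}=4^{i+1}n_i\rho_i,\qquad H_i=Y/\rho_i .
\]
We first show that $T<\sum_{i=0}^mn_i$. Suppose otherwise.

\emph{The adversary.} It plays stages $i=m,m-1,\dots,0$ in this order. In stage $i$ it sends the \emph{small} gradient $-H_{i+1}$ as long as $w_t<\rho_i$. The first time that $w_t\ge\rho_i$, it sends the \emph{jump} $+H_i$, which completes the stage. If a stage reaches $n_i$ small gradients, the adversary stops there, and we say that the stage \emph{stalls}. Stage $i$ takes at most $n_i$ rounds, so the sequence fits into $T$ rounds. We pad it with zeros.

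We need two estimates. Against any $u\ge0$, a small round of stage $j$ has regret $H_{j+1}(u-w_t)\ge-H_{j+1}\rho_j$. So any subset of the small rounds of stage $j$ has total regret at least
\begin{equation}\label{eq:gain}
-n_jH_{j+1}\rho_j=-4^{-j-1}Y.
\end{equation}
Next, $H_{j+1}\le H_j/(4n_j)$. So if stages $m,\dots,i$ are completed, their squared gradients sum to at most
\begin{equation}\label{eq:var}
\sum_{j\ge i}\big(H_j^2+n_jH_{j+1}^2\big)\le\tfrac{17}{16}\cdot\tfrac{16}{15}H_i^2\le2H_i^2 .
\end{equation}

\emph{Case 1: no stage stalls.} There are $m+1$ jumps, and the jump of stage $i$ has loss at least $H_i\rho_i=Y$. At least one jump is not discarded. By \eqref{eq:gain},
\[
R_T^{(m)}(0)\ge Y-Y/3=2A+2x .
\]
On the other hand, $G=H_0=1$, and $V_T\le2$ by \eqref{eq:var}. So \eqref{eq:assumed} bounds the same quantity by $\sqrt2A+x$, a contradiction.

\emph{Case 2: stage $i$ stalls.} Write $H=H_{i+1}$, $n=n_i$ and $\rho=\rho_i$, so that $Y=4^{i+1}nH\rho$. Take $u=2\rho$. Each of the $n$ rounds of this stage has regret at least $H\rho$. So does each of the $m-i$ earlier jumps, because for $j>i$ we have $\rho_j\ge2u$, and hence $H_j(\rho_j-u)\ge Y/2\ge H\rho$. After $m$ rounds are discarded, at least $n-i\ge5n/6$ of these rounds remain. By \eqref{eq:gain}, the earlier small rounds contribute at least $-\sum_{j>i}4^{-j-1}Y\ge-nH\rho/3$. Therefore
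\[
R_T^{(m)}(u)\ge nH\rho/2 .
\]
On the other hand, $G=H$, and $V_T\le(n+2)H^2\le2nH^2$ by \eqref{eq:var}. We also have $\rho\ge\max(1,x)$ and $\rho^{1/p}\le n/B$, and
\[
\ln(e+2\rho)\le2+\ln\rho\le(2+p)\rho^{1/p}.
\]
The right side of \eqref{eq:assumed} is thus at most
\[
H\rho\left(3An\sqrt{\frac{2(2+p)}{B}}+\frac{2^\nu An}{B}+1\right)\le H\rho\left(\frac n6+\frac n{648}+\frac n{648}\right)<\frac{nH\rho}2 ,
\]
again a contradiction.

\emph{Solving the recursion.} We have shown that $T<\sum_{i\le m}n_i\le(m+1)n_m\le\rho_{m+1}/\rho_m$. Put $Z_i=8^{i+1+p}B\rho_i^{1/p}$. Since $2(i+1)\le2^{i+1}$,
\[
\frac{\rho_{i+1}}{\rho_i}\le8^{i+1}B\rho_i^{1/p}=8^{-p}Z_i,
\qquad\text{and so}\qquad
Z_{i+1}=8Z_i\Big(\frac{\rho_{i+1}}{\rho_i}\Big)^{1/p}\le Z_i^{\nu}.
\]
Hence $T<Z_m\le Z_0^{\nu^m}$, that is, $Y>(8^{1+p}B)^{-p}T^{p/\nu^m}$. Since $x=Y/3-A$, the theorem holds with $c_p=\frac13\big(648(2+p)2^\nu8^{1+p}\big)^{-p}$.
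\end{proof}

Fix any $A\ge C_p+4$. Corollary~\ref{cor:main} and Theorem~\ref{thm:lower} show that the best $x$ in \eqref{eq:assumed} satisfies $1+x=\Theta(T^{p/\nu^m})$, with constants depending only on $p$ and $A$. They also show that the least $m$ allowing $x=0$ is $\log_\nu\ln T\pm O(1)$. Letting $A$ be polylogarithmic in $T$ lowers this number by only $O(\ln\ln\ln T)$.

The next theorem shows that the norm of the gradient sum is the right quantity in \eqref{eq:N}. Every collection of gradients whose sum stands out from the noise gives rise to a hard instance. We compare algorithms over reorderings of the collection, in the spirit of order-oblivious instance optimality \cite{ABC17}.

Let $z_1,\dots,z_n\in W$, where $z_1$ has the largest norm $H>0$. Put $\Delta=\|\sum_iz_i\|$ and $V=\sum_i\|z_i\|^2$, and fix $a\ge4\Delta$. Call an ordering of the $z_i$ \emph{admissible} if it starts with $z_1$ and all its partial sums have norm at most $3\Delta$. Let $\mathcal F$ contain the admissible orderings, and also every initial segment of an admissible ordering followed by any one vector of norm $a$. On every sequence in $\mathcal F$ we have $N\le3\Delta/H$, so our horizon penalty is at most $2Gk(3\Delta/H)^p$.

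\begin{theorem}\label{thm:instance}
Let $A\ge1$ and $x\ge0$, put $\rho=\frac14\big(\Delta/(8AH)\big)^p$, and assume $\Delta\ge11A\sqrt{V\ln(e+4\rho)}$. Suppose a deterministic algorithm satisfies $R_T(u)\le A\,\B_T(u)+Gkx$ for all $u$ at the end of every sequence in $\mathcal F$, where $T$ is the length of the sequence. Then
\[
x\ge\frac18\Big(\frac{\Delta}{8AH}\Big)^p-2A .
\]
\end{theorem}

The proof is in Appendix~\ref{app:instance}.

\section{Discussion of the Parameters}

The number $m$ is not an input to the algorithm, and $k$ is a guess for the scale of $\|u\|$. The other choices have the following effects.

\begin{enumerate}
\item \emph{The exponent.} The worst-case horizon penalty is of order $Gk\sqrt T$ when $(\nu-1)\nu^m=2$. For $m=0,1,2,3$ this gives $\nu=3$, $\nu=2$, $\nu\approx1.70$ and $\nu\approx1.54$. So one discarded round replaces the cubic term by a square:
\[
R_T^{(1)}(u)\le\tilde O\big(\|u\|\sqrt{V_T}+G\|u\|^2/k+Gk\sqrt T\big).
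\]
By Theorem~\ref{thm:lower}, none of these exponents can be lowered.

\item \emph{Constant weights.} Take $\gamma_t=\gamma>0$, $p=k=1$ and $\alpha_t=\epsilon/(t+1)^2$. At a reversal, both $\|g_t\|$ and $\|g_{1:t-1}\|$ exceed $\gamma\|w_t\|$. Theorem~\ref{thm:hints} gives
\[
R_T(u)\le\tilde O\big(\epsilon G+\|u\|\sqrt{V_T}\big)+4\gamma\|u\|^2+\frac1\gamma\sum_{t\in\Rev}\|g_t\|\min\{\|g_t\|,\|g_{1:t-1}\|\}.
\]
By \eqref{eq:geom}, the last term is at most $2G^2/\gamma$. So this bound implies \eqref{eq:cm}, and its $G^2$ term is absent when there is no reversal.

\item \emph{Weights that track the mean gradient.} Keep $\alpha_t=\epsilon/(t+1)^2$, and take $\gamma_0=0$ and
\[
\gamma_t=\max_{1\le s\le t}\frac{(\|g_{1:s}\|-16\sqrt{V_s})_+}{s}\le G_t.
\]
If $w_{t+1}\ne0$, then $\gamma_t>0$ and $\gamma_t(\|w_{t+1}\|/k)^{1/p}\le\|g_{1:t}\|-16\sqrt{V_t}\le t\gamma_t$. Thus $\|w_{t+1}\|\le kt^p$. Theorem~\ref{thm:hints} and \eqref{eq:geom} give
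\[
R_T(u)\le\tilde O\big(\epsilon G+\|u\|\sqrt{V_T}\big)+8\bar p\,\gamma_T\|u\|^\nu/k^{1/p}+2GkT^p .
\]
This is the worst-case form of \eqref{eq:leashed}, except that the polynomial in $\|u\|$ is now multiplied by $\gamma_T$ in place of $G$. When the gradients mostly cancel, $\gamma_T$ is much smaller.

\item \emph{Larger hints.} The proof of Theorem~\ref{thm:hints} uses only that $G_t$ is non-decreasing. So we may replace $G_t$ by $G_t\sqrt{t+1}$ in the middle term of $\phi_t$ and in the first term of $h_{t+1}$. Do so with $\gamma_t=G_t$, $p=1/2$ and $\alpha_t=k/(t+1)^2$. If $\tau$ is the last reversal, then $G>2\sqrt\tau\,G_{\tau-1}$, and the earlier reversals cost at most $2G_{\tau-1}k\sqrt\tau\le Gk$ in total. Discarding $\tau$ gives
\[
R_T^{(1)}(u)\le\tilde O\big(G\|u\|\sqrt T+G\|u\|^3/k^2+Gk\big).
\]
So a single round carries the horizon penalty if we accept $G\sqrt T$ in place of $\sqrt{V_T}$ in the leading term. The other $\log\log T$ rounds are the price of a second-order bound.
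\end{enumerate}

The only update without a closed form is the scalar equation for $r$. For $\gamma_t=G_t$ its root lies in $[0,kt^p]$, so bisection reaches accuracy $\epsilon/t^2$ in a logarithmic number of steps. The state depends only on the gradients, so these errors do not propagate. They add at most $2\epsilon G$ to the regret.

\section{Conclusion and Open Questions}

The horizon penalty of \leashed\ need only be paid when one gradient overturns the sum of its predecessors. One algorithm confines this penalty to as few rounds as possible, for every number of discarded rounds at once. The worst-case exponents for ordinary regret are unchanged, as they must be by \cite{MK20} and by the case $m=0$ of Theorem~\ref{thm:lower}.

Two questions remain. First, \leashed\ is a reduction that accepts any algorithm using hints, while our analysis is tied to one regularizer. We do not know whether a black-box reduction can achieve Theorem~\ref{thm:main}. Second, our bounds measure $G$ on all rounds. It would be interesting to find the optimal trade-off when $G$ is measured on the retained rounds only.

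\appendix

\section{Extension to Banach Spaces}

The direction and magnitude reduction of \cite{CO18} carries our worst-case bounds to a Banach space. Let $y_t$ be the outputs of a learner on the unit ball whose regret against every point of the ball is at most $R_T^{\mathrm{ball}}$. Run Algorithm~\ref{alg:main} on $\R$, with $\gamma_t=G_t$ and $\alpha_t=k$, on the scalars $s_t=\langle g_t,y_t\rangle$. Call its outputs $x_t$, and play $x_ty_t$. Writing $u=\|u\|v$ with $\|v\|=1$, we have
\[
\langle g_t,x_ty_t-u\rangle=s_t(x_t-\|u\|)+\|u\|\langle g_t,y_t-v\rangle .
\]
Sum this over the rounds retained by Theorem~\ref{thm:main}. Since $|s_t|\le\|g_t\|_\star$ and $|\langle g_t,y_t-v\rangle|\le2\|g_t\|_\star$, Corollary~\ref{cor:main} gives
\[
R_T^{(m)}(u)\le C_p\B_T(u)+2GkT^{p/\nu^m}+\|u\|\big(R_T^{\mathrm{ball}}+2mG\big),
\]
where $G$ and $V_T$ are measured in the dual norm.

\section{Proof of Theorem~\ref{thm:hints}}\label{app:hints}

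Define the potential
\[
\Phi_t=\sup_{r\ge0}\big\{r\|g_{1:t}\|-\Psi_t(r)\big\}.
\]
Since $\phi_t$ is non-decreasing, the supremum is attained at $r=\|w_{t+1}\|$. Also $\Phi_0=0$. Let $\delta_t=\langle g_t,w_t\rangle+\Phi_t-\Phi_{t-1}$. We will show that
\begin{equation}\label{eq:step}
\delta_t\le2\alpha_{t-1}\frac{\|g_t\|^2}{\sqrt{V_t}}+\big(\langle g_t,w_t\rangle-h_t\|w_t\|\big)_+ .
\end{equation}
The last term is zero outside $\Rev$ and at most $\langle g_t,w_t\rangle$ on $\Rev$. Summing \eqref{eq:step} therefore gives $\sum_{t\notin\Rev}\langle g_t,w_t\rangle\le\mathcal E_T-\Phi_T$. The theorem follows, because $-\langle g_{1:T},u\rangle\le\|u\|\,\|g_{1:T}\|$ and
\[
\Phi_T\ge\max\big\{0,\ \|u\|\,\|g_{1:T}\|-\Psi_T(\|u\|)\big\}.
\]

It remains to prove \eqref{eq:step}. Each of the three terms of $\phi_t(r)$ is non-decreasing in $t$. If $g_t=0$, this gives $\delta_t\le0$, so assume $g_t\ne0$. Write $\alpha,L,\phi,\Psi$ for the objects with index $t-1$, and set
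\[
a=\|g_t\|,\qquad\sigma=\sqrt{V_{t-1}},\qquad b=a^2/\sqrt{V_t},\qquad r=\|w_t\|,\qquad s=\|w_{t+1}\|.
\]
Since $\sqrt{V_t}\le\sqrt2\max(a,\sigma)$, we have, with $a^2/0=\infty$,
\begin{equation}\label{eq:b}
\min\{a,\ a^2/\sigma\}\le\sqrt2\,b .
\end{equation}

\paragraph{Reduction to the radii.}
Let $z=\langle g_t,w_t\rangle/r$ if $r>0$, and let $z=-a$ if $r=0$. In both cases $|z|\le a$, $\langle g_t,w_t\rangle=zr$ and $\Phi_{t-1}=r\phi(r)-\Psi(r)$. We claim that
\begin{equation}\label{eq:radial}
\|g_{1:t}\|\le\phi(r)-z+3b .
\end{equation}
If $r=0$, this follows from $\|g_{1:t-1}\|\le\phi(0)$ and the triangle inequality. If $r>0$, let $\theta=\|g_{1:t-1}\|=\phi(r)\ge\sigma>0$. Then $\|g_{1:t}\|^2=\theta^2-2\theta z+a^2$, so $\|g_{1:t}\|\le\theta-z+a^2/(2\theta)$. We also have $\|g_{1:t}\|\le\theta+a\le\theta-z+2a$. By \eqref{eq:b}, the smaller of the two error terms is at most $2\sqrt2\,b\le3b$, which proves \eqref{eq:radial}.

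As in \cite{JC22}, we let the growth of the regularizer pay for the movement of the iterate. We have $\sqrt{V_t}-\sigma\ge b/2$, and $\sqrt L$ is concave with $L(0)=1$. Hence
\begin{equation}\label{eq:growth}
\Psi_t(s)-\Psi(s)\ge16\big(\sqrt{V_t}-\sigma\big)\int_0^s\sqrt{L(y)}\,dy\ge4bs\big(1+\sqrt{L(s)}\big).
\end{equation}
Let $D=\Psi(s)-\Psi(r)-\phi(r)(s-r)$, which is non-negative by convexity. Substituting \eqref{eq:radial} and \eqref{eq:growth} into $\Phi_t=s\|g_{1:t}\|-\Psi_t(s)$ gives
\begin{equation}\label{eq:delta}
\delta_t\le z(r-s)-D-4bs\sqrt{L(s)} .
\end{equation}

\paragraph{Case 1: $r\le2s+\alpha$.}
Here $|r-s|\le s+\alpha$. Every $y>0$ between $r$ and $s$ satisfies $y+\alpha\le2(s+\alpha)$, and so $L(y)\le L(s)+\ln2\le2L(s)$. For such $y$,
\[
\phi'(y)\ge\frac{8\sigma}{(y+\alpha)\sqrt{L(y)}}\ge\frac{\sigma}{(s+\alpha)\sqrt{L(s)}},
\qquad\text{and hence}\qquad
D\ge\frac{\sigma(r-s)^2}{2(s+\alpha)\sqrt{L(s)}} .
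\]
We bound $a|r-s|-D$ in two ways, once by dropping $D$ and once by maximizing over $|r-s|$. Together with \eqref{eq:b}, this yields
\[
z(r-s)-D\le(s+\alpha)\sqrt{L(s)}\,\min\{a,\ a^2/\sigma\}\le\sqrt2\,b(s+\alpha)\sqrt{L(s)} .
\]
By \eqref{eq:delta}, $\delta_t\le b\sqrt{L(s)}\big(\sqrt2(s+\alpha)-4s\big)$. If $s\ge\alpha$, this is negative. If $s<\alpha$, then $L(s)\le2$, and it is at most $2\alpha b$. So \eqref{eq:step} holds.

\paragraph{Case 2: $r>2s+\alpha$.}
The midpoint $y=(r+s)/2$ satisfies $y\le\frac34r$ and $y+\alpha\le\frac34(r+\alpha)$. Therefore
\[
L(r)-L(y)\ge\ln\tfrac43\ge\tfrac14,\qquad
\sqrt{L(r)}-\sqrt{L(y)}\ge\frac1{8\sqrt{L(r)}},\qquad
r^{1/p}-y^{1/p}\ge\frac{r^{1/p}}{4\bar p}.
\]
The last inequality uses $(3/4)^{1/p}\le3/4$ for $p\le1$, and Bernoulli's inequality $(3/4)^{1/p}\le1-1/(4p)$ for $p\ge1$. Inserting these three estimates into \eqref{eq:phi} gives
\[
\phi(r)-\phi(y)\ge\frac{2\sigma}{\sqrt{L(r)}}+4G_{t-1}+2\gamma_{t-1}(r/k)^{1/p}=2h_t .
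\]
Since $\phi$ is non-decreasing,
\[
D=\int_s^r\big(\phi(r)-\phi(v)\big)\,dv\ge(y-s)\cdot2h_t=(r-s)h_t .
\]
Now \eqref{eq:delta} gives $\delta_t\le(z-h_t)(r-s)\le(z-h_t)_+\,r$, so \eqref{eq:step} holds in this case too. \qed

\section{Proof of Theorem~\ref{thm:instance}}\label{app:instance}

We may again take $k=1$. The claim is that $x\ge\rho/2-2A$, so we may assume $\rho\ge1$. Note that $H\le\sqrt V\le\Delta/11$, and in particular $n\ge2$.

Run the algorithm on $g_1=z_1$ followed by a uniformly random ordering of $z_2,\dots,z_n$. Let $\tau\le n$ be the first round with $\|w_\tau\|\ge\rho$, and let $\tau=n+1$ if there is none. Define
\[
X=\sum_{t<\tau}\langle g_t,w_t\rangle,\qquad M=\max_{t\le n}\|g_{1:t}\|,\qquad\mu_t=\E[g_t\mid g_1,\dots,g_{t-1}].
\]
For $t\ge2$, the vector $\mu_t$ is the average of a uniformly random subset of $z_2,\dots,z_n$ of size $j=n-t+1$. Its mean has norm at most $(\Delta+H)/(n-1)$. Sampling without replacement does not increase the variance of an average, so its variance is at most $V/((n-1)j)$. Summing over $j$ and adding $\|\mu_1\|=H$ gives
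\[
\E\sum_{t=1}^n\|\mu_t\|\le\Delta+2H+2\sqrt V\le\Delta+4\sqrt V .
\]
The martingale differences $g_t-\mu_t$ have total second moment at most $V$. The vector $\mathbf 1\{t<\tau\}w_t$ is determined by $g_1,\dots,g_{t-1}$ and has norm at most $\rho$. It follows that $\E|X|\le\rho(\Delta+5\sqrt V)$, and Doob's $L^2$ inequality gives $\E M\le\Delta+6\sqrt V$. So some ordering satisfies
\[
|X|/\rho+M\le2\Delta+11\sqrt V\le3\Delta .
\]
This ordering is admissible. Since $M\ge\Delta$, it also has $|X|\le2\rho\Delta$. Fix it.

Suppose first that $\tau\le n$. Replace $g_\tau$ by $aw_\tau/\|w_\tau\|$ and stop. The resulting sequence lies in $\mathcal F$, and
\[
R_\tau(0)\ge a\rho-2\rho\Delta\ge a\rho/2 .
\]
On this sequence $G=a$ and $\B_\tau(0)\le\sqrt{V+a^2}\le2a$. Hence $x\ge\rho/2-2A$.

Suppose instead that $\tau=n+1$. Use the whole ordering, with $u=-4\rho\,g_{1:n}/\Delta$. Then $R_n(u)=X+4\rho\Delta\ge2\rho\Delta$. The assumption on $\Delta$ and the definition of $\rho$ give
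\[
A\,\B_n(u)\le5A\rho\sqrt{V\ln(e+4\rho)}+4\rho AH(4\rho)^{1/p}\le\rho\Delta/2+\rho\Delta/2 .
\]
Here $G=H$, so $Hx\ge\rho\Delta\ge\rho H$, and $x\ge\rho$. \qed

\end{document}
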